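# Online Capacitated Multicover with Few Reassignments

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ONLINE MULTISET MULTICOVER with hard capacities. Subsets arrive one by one, a subset that is taken divides a limited capacity among the elements, and every uncovered unit incurs a penalty. Let $\rho$ be the largest ratio between the penalty that a subset can save and its cost. Halldórsson and Rawitz showed that, when $\rho$ is known, the competitive ratio is $\Theta(\rho)$ if the division of a capacity can never be changed, and $\Theta(\sqrt\rho)$ if it can be changed at will. We ask how many such *reassignments* are needed.

For known $\rho$ and every fixed $k$, we prove that the optimal competitive ratio with $k$ reassignments per subset is $\Theta(\rho^{(k+1)/(2k+1)})$ if taken subsets must be kept, and $\Theta(\rho^{2^k/(2^{k+1}-1)})$ if they may be dismissed. The number of reassignments per subset needed for a ratio of $O(\sqrt\rho)$ is $\Theta(\log\rho)$ in the first case and $(1\pm o(1))\log_2\log_2\rho$ in the second. If dismissals are allowed but $\rho$ is unknown, the optimal exponent is $\frac12+\Theta(1/k)$. The lower bounds use non-uniform costs and penalties. They hold for randomized algorithms, even when $k$ bounds only the average number of reassignments per subset. The algorithms are deterministic and, given unrestricted running time, extend to a problem that combines hard capacities with submodular coverage.

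**Keywords** Competitive analysis · Hard capacities · Recourse · Submodular coverage · Team formation

## 1 Introduction

An instance of MULTISET MULTICOVER with hard capacities has elements $u_1,\dots,u_n$ and subsets $S_1,\dots,S_m$. Element $u_j$ requires $b_j$ units of coverage, and each missing unit costs $p_j$. Subset $S_i$ can be taken once, at cost $c_i>0$. It can then supply up to $a_{ij}\le b_j$ units to each $u_j$, but no more than $\mathrm{cap}(S_i)$ units altogether. As an integer program:

$$
\begin{aligned}
\min\quad & \sum_i c_ix_i+\sum_j p_jz_j\\
\text{s.t.}\quad & \sum_i y_{ij}+z_j\ge b_j && \forall j\\
& \sum_j y_{ij}\le \mathrm{cap}(S_i)\,x_i && \forall i\\
& x_i\in\{0,1\},\quad y_{ij}\in\{0,\dots,a_{ij}\},\quad z_j\in\mathbb N && \forall i,j .
\end{aligned}
$$

The vector $(y_{ij})_j$ is the *incarnation* of $S_i$.

In the online version (OMM with hard capacities), the elements are given at the outset and the subsets arrive in sequence. An arriving subset is either lost for good, or taken and given an incarnation. Two kinds of later corrections may be permitted. A *dismissal* permanently removes a subset and its cost from the solution. A *reassignment* changes the incarnation of a subset that stays.

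In the team formation reading of the problem [6], elements are tasks and subsets are job candidates. A capacity is a number of working hours, and an incarnation is a work plan. A reassignment is then a transfer of an employee to other duties.

Competitive ratios for this problem are expressed in terms of the maximum cost effectiveness $\rho$, which is denoted $\rho'_{\max}$ in [10]. Taking nothing is $\rho$-competitive. Fraigniaud et al. [6] showed that $\Omega(\sqrt\rho)$ is unavoidable even without capacities. Halldórsson and Rawitz [10] introduced the capacitated problem and settled its two extremes. Without reassignments the ratio is $\Omega(\rho)$. If $\rho$ is known and all incarnations can be recomputed after every arrival, the ratio is $O(\sqrt\rho)$. Dismissals do not change either answer.

An employer can usually transfer an employee a few times, but not after every interview. This leads to the question of this paper: *what is the best competitive ratio if each subset may be reassigned at most $k$ times?*

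### 1.1 Our Contribution

The table gives the optimal exponent of $\rho$ for fixed $k$. In the first row, the upper and lower bounds on the ratio match up to a factor that depends only on $k$.

| | Without dismissals | With dismissals |
|---|---|---|
| $\rho$ known | $\frac12+\frac1{4k+2}$ (Theorems 2 and 5) | $\frac12+\frac1{2^{k+2}-2}$ (Theorems 3 and 6) |
| $\rho$ unknown | $1$ (already without capacities [6]) | between $\frac12+\frac1{6(k+1)}$ and $\frac12+\frac{\ln2}{k-1}$, for $k\ge2$ (Theorems 4 and 8) |

For known $\rho$ and $k=0,1,2,3,\dots$, the exponents are $1,\frac23,\frac35,\frac47,\dots$ without dismissals and $1,\frac23,\frac47,\frac8{15},\dots$ with them. A ratio of $O(\sqrt\rho)$ takes $\Theta(\log\rho)$ and $\Theta(\log\log\rho)$ reassignments per subset, respectively (Corollary 7).

With unlimited reassignments, either knowledge of $\rho$ or the right to dismiss suffices for exponent $\frac12$ [10], and having both cannot lower it. With $k$ reassignments, either one alone leaves an excess of $\Theta(1/k)$ in the exponent, while the two together leave only $\Theta(2^{-k})$.

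The results for known $\rho$ are robust to the way reassignments are counted. Our algorithms make all their reassignments in at most $k$ rounds. Our lower bounds apply to any randomized algorithm that makes at most $km$ reassignments in expectation, however it distributes them.

The algorithms also handle capacities together with submodular coverage, two extensions that are treated separately in [10]. In the combined problem, the best coverage attainable by a collection need not be a submodular function of the collection, and the threshold rule of [10] can have ratio $\Omega(\rho)$. We give a different rule that restores the $O(\sqrt\rho)$ bound for known $\rho$ and unlimited reassignments (Corollary 1). We do not claim polynomial running time for the combined problem.

### 1.2 Related Work

Covering with arriving subsets and penalties was introduced in [6]. Halldórsson and Rawitz [10] added submodular coverage and capacities. They handled unknown $\rho$ by running several thresholds in parallel and dismissing the outdated ones, and we use this device too. Saurav [14] considers arriving resources that can be reassigned freely, with the goal of tolerating failures.

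Reassignments have been studied extensively in online matching. Grove et al. [7] and Bernstein et al. [3] bound the number of changes needed to maintain a maximum matching. Hard budgets have been imposed per edge [1], per variable [2], per arrival [15] and per vertex [12]. The matching results in these papers compare the *matched* amount with the optimum. Here we compare the *uncovered* amount plus the cost of the subsets, and the exponents come from the interaction of these two terms. Tradeoffs between recourse and competitive ratio are also known for metric matching [9] and for set cover with arriving elements [8].

Several of our tools have precedents. The rule of Sect. 3 gives an item a fractional weight inversely proportional to its marginal value in the multilinear extension. Feldman et al. [5] use such weights for streaming submodular maximization. Limiting the expected damage caused by the loss of any one item is also the principle behind deletion-robust summaries [11]. Hiding a useful subset among the lines of an affine plane is an idea from [4, 6], and we use cubic curves for the same purpose. Finally, the schedule in Theorem 3 and its exponent have the same form as the minimax grid and regret for batched bandits [13].

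### 1.3 Paper Organization

Section 2 defines the general model, and Sect. 3 presents the rule for taking subsets. The algorithms for known and unknown $\rho$ appear in Sects. 4 and 5. Section 6 derives all three lower bounds from one construction, and Sect. 7 lists open questions.

## 2 Preliminaries

We state the algorithms for the following problem, which we call *capacitated* ONLINE MULTISET SUBMODULAR COVER (capacitated OMSC). Subset $S_i$ arrives with its cost and a finite nonempty set $M_i$ of incarnations, where the sets $M_i$ are regarded as disjoint. Each element has a nondecreasing submodular function $f_j$, defined on all sets of incarnations, with $f_j(\emptyset)=0$ and $f_j\le b_j$. The algorithm can evaluate $f_j$ on incarnations that have arrived. Let

$$P\triangleq\sum_jp_jb_j,\qquad F(Y)\triangleq\sum_jp_jf_j(Y),\qquad F(e\mid Y)\triangleq F(Y\cup\{e\})-F(Y).$$

We assume that $P>0$.

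An *assignment* for a collection $\mathcal C$ is a set $Y$ consisting of at most one incarnation of each member of $\mathcal C$. A member with no incarnation in $Y$ is *idle*. The cost of the solution $(\mathcal C,Y)$ is $c(\mathcal C)+P-F(Y)$, where $c(\mathcal C)=\sum_{S_i\in\mathcal C}c_i$. We write $\mathrm{pen}(\mathcal C)$ for the minimum of $P-F(Y)$ over all assignments for $\mathcal C$. By $\mathrm{OPT}$ we mean the optimal cost for the subsets that have arrived so far.

OMM with hard capacities is the case $f_j(Y)=\min\{b_j,\sum_{y\in Y}y_j\}$. Constrained OMSC [10] is the case $|M_i|=1$. The model also covers candidates who can join a limited number of tasks, when the output of a task is a nondecreasing submodular function of its team.

Activating an idle subset after its arrival step counts as a reassignment, and so does making a subset idle. A dismissal does not. The input may end at any time, so an $R$-competitive algorithm has expected cost at most $R\cdot\mathrm{OPT}$ after every arrival. Adversaries are oblivious, and $\log$ is to base 2.

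The cost effectiveness of $S_i$ is $\rho(i)\triangleq\max_{e\in M_i}F(\{e\})/c_i$, and $\rho\triangleq\max\{1,\max_i\rho(i)\}$. By submodularity, every solution satisfies $F(Y)\le\rho\,c(\mathcal C)$. Therefore

$$\mathrm{OPT}\ge P/\rho. \tag{1}$$

## 3 Capacitated Submodular Coverage

In this section we decide which subsets to take, and ignore the number of reassignments.

The rule of [10] takes a subset if doing so lowers $\mathrm{pen}$ by a sufficient multiple of its cost. This fails for capacitated OMSC. Consider two elements with $b=(2,1)$ and penalty $p$ per unit, and three subsets of unit cost. The incarnations of $S_1$ are $(2,0)$ and $(0,1)$, and each of $S_2,S_3$ has the single incarnation $(1,0)$. Then

$$\mathrm{pen}(\{S_1\})=\mathrm{pen}(\{S_1,S_2\})=\mathrm{pen}(\{S_1,S_3\})=p,\qquad \mathrm{pen}(\{S_1,S_2,S_3\})=0 .$$

Having taken $S_1$, the rule rejects the other two subsets and pays at least $p=\rho/2$, whereas $\mathrm{OPT}\le3$.

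The mistake is to rely on $S_1$ for more than its cost justifies. Algorithm RESERVE has a threshold $\theta\ge1$, and it relies on each taken subset $S_i$ for a value of exactly $\theta c_i$. It maintains a collection $\mathcal H$, initially empty. For each $S_i\in\mathcal H$ it stores an incarnation $e_i$ and a number $\pi_i\in(0,1]$. Let $Z$ be a random set that contains each such $e_i$ independently with probability $\pi_i$, and let $Z_i$ be the part of $Z$ that comes from subsets preceding $S_i$. The set $Z$ is never sampled, so the algorithm is deterministic.

---

**Algorithm 1:** RESERVE$(\theta)$, when $S_i$ arrives

1. Choose $e_i\in M_i$ that maximizes $g_i=\mathbb E[F(e_i\mid Z_i)]$.
2. If $g_i\ge\theta c_i$, add $S_i$ to $\mathcal H$ and set $\pi_i\leftarrow\theta c_i/g_i$.

---

**Lemma 1** *After every arrival, (i) $c(\mathcal H)\le P/\theta$, (ii) $\rho(i)\ge\theta$ for every $S_i\in\mathcal H$, and (iii) $\mathrm{pen}(\mathcal H)\le\theta\cdot\mathrm{OPT}$.*

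**Proof** For $S_i\in\mathcal H$, let $X_i=\mathbf 1[e_i\in Z]\cdot F(e_i\mid Z_i)$. By independence, $\mathbb E[X_i]=\pi_ig_i=\theta c_i$. Since $\sum_iX_i=F(Z)\le P$, we get (i). Part (ii) holds because $\theta c_i\le g_i\le F(\{e_i\})$.

For (iii), let $(\mathcal C^*,Y^*)$ be an optimal solution. Split $Y^*$ into $Y_1$, the incarnations of members of $\mathcal H$, and the remainder $Y_2$. Obtain $Z'$ from $Z$ by deleting $e_i$ for every $S_i\in\mathcal C^*\cap\mathcal H$. Then $Z'\cup Y_1$ is an assignment for $\mathcal H$, whatever the outcome of $Z$.

Extend $Z'\cup Y_1$ to $Z\cup Y^*$ by adding the missing incarnations in order of arrival. When an incarnation of $S_i$ is added, the current set contains $Z_i$. Monotonicity and submodularity give

$$F(Y^*)\le F(Z\cup Y^*)\le F(Z'\cup Y_1)+\sum_{S_i\in\mathcal C^*\cap\mathcal H}X_i+\sum_{i}\ \sum_{e\in Y_2\cap M_i}F(e\mid Z_i).$$

Each term of the first sum has expectation $\theta c_i$. Each term of the second has expectation below $\theta c_i$, because its subset was rejected. Every member of $\mathcal C^*$ contributes at most one term, so

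$$\mathrm{pen}(\mathcal H)\le P-\mathbb E[F(Z'\cup Y_1)]\le P-F(Y^*)+\theta\,c(\mathcal C^*)\le\theta\cdot\mathrm{OPT}.\qquad\square$$

Set $\theta=\sqrt\rho$ and always use a best assignment for $\mathcal H$. Lemma 1 and (1) then give the following.

**Corollary 1** *If $\rho$ is known and reassignments are unlimited, capacitated OMSC has a deterministic $2\sqrt\rho$-competitive algorithm without dismissals.*

## 4 Algorithms with Few Reassignments

Throughout this section $\rho$ is known. Algorithm ROUNDS keeps new subsets idle until a new assignment would bring the penalty down to a prescribed target.

Its parameters are numbers $1=\tau_0\le\tau_1\le\dots\le\tau_k$ and thresholds $\theta_1,\dots,\theta_k\ge1$. For each $t\ge1$ it simulates RESERVE$(\theta_t)$ on the entire input, which yields a collection $\mathcal H_t$. Let $\mathcal H_0=\emptyset$. The algorithm starts at *level* $\ell=0$ with $\mathcal C=Y=\emptyset$.

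---

**Algorithm 2:** ROUNDS, when $S_i$ arrives

1. Pass $S_i$ to every simulation.
2. If some $t>\ell$ has $\mathrm{pen}(\mathcal H_t)\le P/\tau_t$, set $\ell$ to the largest such $t$, and replace $Y$ by a best assignment for $\mathcal H_\ell$.
3. Set $\mathcal C\leftarrow\bigcup_{t\ge\ell}\mathcal H_t$.

---

The level never decreases, so only the arriving subset can enter $\mathcal C$. Reassignments occur only when the level rises. We call such a step a *round*, and there are at most $k$ rounds.

**Observation 1** *After every arrival, the penalty paid by ROUNDS is at most $P/\tau_\ell$. If $\ell<k$, then $\mathrm{OPT}\ge P/(\tau_{\ell+1}\theta_{\ell+1})$.*

The second claim follows from Lemma 1(iii), since level $\ell+1$ failed the test in Step 2.

**Theorem 2** *For known $\rho$ and every $k\ge0$, capacitated OMSC has a deterministic $2\rho^{(k+1)/(2k+1)}$-competitive algorithm that uses no dismissals and at most $k$ rounds of reassignments.*

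**Proof** Let $\lambda=\rho^{1/(2k+1)}$, $\tau_t=\lambda^t$ and $\theta_t=\lambda^k$. The collections $\mathcal H_1,\dots,\mathcal H_k$ coincide, so nothing is dismissed. By Lemma 1(i) and Observation 1, the cost is at most $P/\lambda^k+P/\lambda^\ell\le2P/\lambda^\ell$.

On the other hand, $\mathrm{OPT}\ge P/\lambda^{\ell+1+k}$. This is Observation 1 if $\ell<k$, and (1) if $\ell=k$. The ratio is therefore at most $2\lambda^{k+1}$. $\square$

With dismissals, the algorithm can afford low thresholds while $\mathrm{OPT}$ is still large. This lets the early rounds make more progress.

**Theorem 3** *For known $\rho$ and every $k\ge0$, capacitated OMSC has a deterministic $9\rho^{2^k/(2^{k+1}-1)}$-competitive algorithm that uses dismissals and at most $k$ rounds of reassignments.*

**Proof** Define

$$\mu=\rho^{2^k/(2^{k+1}-1)},\qquad\tau_t=\mu^{1-2^{-t}},\qquad\text{so that}\qquad\tau_{t+1}^2=\mu\tau_t\quad\text{and}\quad\rho=\mu\tau_k, \tag{2}$$

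and let $\theta_t=\tau_t$. By Observation 1 and (1), we have $\mathrm{OPT}\ge P/(\mu\tau_\ell)$ at every level $\ell\le k$.

Suppose first that $2^{k+1}-1\le\log\rho$. Then $\tau_t/\tau_{t-1}=\mu^{2^{-t}}\ge\rho^{1/(2^{k+1}-1)}\ge2$ for $1\le t\le k$. Hence $c(\mathcal C)\le\sum_{t\ge\ell}P/\tau_t\le2P/\tau_\ell$. The total cost is at most $3P/\tau_\ell\le3\mu\cdot\mathrm{OPT}$.

Otherwise $k$ is larger than necessary. If $\rho<2$, take nothing. If $\rho\ge2$, use the largest $k'$ for which $N=2^{k'+1}-1\le\log\rho$. Then $\log\rho<2N+1\le3N$, and the ratio is at most $3\rho^{1/2+1/(2N)}\le3\cdot2^{3/2}\sqrt\rho<9\sqrt\rho$. $\square$

**Remark** For OMM with hard capacities, the expectations in RESERVE can be avoided. There $\mathrm{pen}$ is the value of a minimum cost flow, and $P-\mathrm{pen}$ is submodular [10, Lemma 6]. The rule that takes $S_i$ when it lowers $\mathrm{pen}(\mathcal H)$ by at least $\theta c_i$ then satisfies Lemma 1. Parts (i) and (ii) are immediate, and (iii) follows from $\mathrm{pen}(\mathcal H)-\mathrm{pen}(\mathcal H\cup\mathcal C^*)\le\theta\,c(\mathcal C^*)$.

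## 5 An Algorithm for Unknown $\rho$

When $\rho$ is unknown we use infinitely many levels, and make sure that each subset takes part in at most $k$ rounds. Fix $k\ge2$, and let

$$\gamma=4^{1/(k-1)},\qquad\tau_0=1,\qquad\tau_t=\theta_t=2^{\gamma^{t-1}}\quad(t\ge1).$$

Let $\bar\rho$ be the value of $\rho$ for the input seen so far, including the current subset. Call a level $t\ge1$ *eligible* if $\tau_t>\bar\rho^{1/(4\gamma)}$. We run ROUNDS with one change: Step 2 considers only eligible levels.

If $\tau_t>\bar\rho$, then $\mathcal H_t$ is empty by Lemma 1(ii), and level $t$ fails the test. Thus only finitely many simulations are needed at any time.

**Lemma 2** *Every subset is reassigned at most $k$ times.*

**Proof** Suppose that $S_i$ is reassigned in the round that enters level $t$. It is still held after this round, so it belongs to some $\mathcal H_h$ with $h\ge t$. By Lemma 1(ii), $\tau_t\le\rho(i)$. Since $S_i$ has arrived and $t$ is eligible, we also have $\tau_t>\rho(i)^{1/(4\gamma)}$.

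Let $L=\log\rho(i)$. As $4\gamma=\gamma^k$, these inequalities say that $\gamma^{-k}L<\gamma^{t-1}\le L$. At most $k$ integers $t$ satisfy this, and no level is entered twice. $\square$

**Theorem 4** *For every $k\ge2$, capacitated OMSC has a deterministic algorithm that does not know $\rho$, uses dismissals, reassigns each subset at most $k$ times, and is $(8k+4)\rho^{\alpha}$-competitive, where*

$$\alpha=1-\tfrac12\cdot4^{-1/(k-1)}\le\tfrac12+\tfrac{\ln2}{k-1}.$$

**Proof** We have $\gamma-1\ge\frac{\ln4}{k-1}\ge\frac1k$, and hence $\tau_{t+1}/\tau_t\ge2^{1/k}$ for all $t\ge0$. Since $1-2^{-1/k}\ge\frac1{2k}$, Lemma 1(i) gives $c(\mathcal C)\le2kP/\tau_\ell$. The total cost is thus at most $(2k+1)P/\tau_\ell$.

Let $t$ be the smallest eligible level above $\ell$. It failed the test, so Lemma 1(iii) and (1) give $P/\mathrm{OPT}\le\min\{\tau_t^2,\bar\rho\}$. It remains to show that

$$\min\{\tau_t^2,\bar\rho\}\le4\tau_\ell\,\bar\rho^{\,\alpha},\qquad\text{where }\alpha=1-\tfrac1{2\gamma}\ge\tfrac12 .$$

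- If $t=1$, then $\tau_t^2=4$.
- If $t=\ell+1\ge2$, then $\min\{\tau_t^2,\bar\rho\}\le(\tau_t^2)^{1/(2\gamma)}\bar\rho^{\,\alpha}=\tau_\ell\,\bar\rho^{\,\alpha}$.
- If $t\ge\ell+2$, then level $t-1$ is not eligible, and $\tau_t^2=\tau_{t-1}^{2\gamma}\le\bar\rho^{1/2}$.

Lemma 2 bounds the number of reassignments. $\square$

## 6 Lower Bounds

All bounds in this section are for OMM with hard capacities. An algorithm has *average budget $k$* if its expected number of reassignments is at most $km$ on every input with $m$ subsets. An algorithm that reassigns each subset at most $k$ times has this property.

### 6.1 The Construction

The input contains many cheap subsets of capacity one, called workers. It also contains $K$ hidden targets, each of which needs all the workers. In stage $t$, a good offline solution places the workers on target $t$ and covers the later targets with subsets that the algorithm is unlikely to hold. This keeps $\mathrm{OPT}$ small and forces the algorithm to move its workers to target $t$ as well.

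The parameters are integers $K\ge1$ and $8\le d\le q_1\le\dots\le q_K$, and positive reals $\omega$, $r_t$ and $\beta_t$. Let $W$ be a large common multiple of $q_1,\dots,q_K$. The elements form disjoint classes $U_1,\dots,U_K$, and the penalty per unit in $U_t$ is $1/(q_tW)$. Each class has a family of *blocks*, of one of two types.

- **Flat type.** $U_t$ has $q_t$ elements of requirement $W$. The blocks are the singletons.
- **Cubic type.** Here $q_t$ is a power of two and $\beta_t=3/q_t^2$. The elements are the points of $\mathbb F_{q_t}^2$, each of requirement $W/q_t$. The blocks are the graphs of the $q_t^4$ polynomials of degree at most three.

In both types, a class has total penalty 1, so $P=K$. A block of $U_t$ has total requirement $W$ and total penalty $1/q_t$. Every element of $U_t$ lies in a $1/q_t$ fraction of its blocks. Two distinct blocks of $U_t$ share elements of total penalty at most $\beta_t$. In the cubic type, this is because they share at most three points.

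A subset *fully covers* a set of elements if $a_{ij}=b_j$ on this set, $a_{ij}=0$ elsewhere, and its capacity is $\sum_ja_{ij}$. The input has three parts.

1. For each $t\ge2$ and each block of $U_t$, a subset of cost $\beta_t$ arrives that fully covers the block. Its cost effectiveness is $1/(q_t\beta_t)$. Let $\Gamma_t$ be the total cost of these subsets for class $U_t$.
2. Then $W$ *workers* arrive. Each has capacity 1, cost $\omega/W$, and $a_{ij}=1$ for all $j$. Its cost effectiveness is $1/(q_1\omega)$.
3. A *target* block $T_t$ is drawn uniformly and independently from each class. For $t=1,\dots,K$, a subset $B_t$ of cost $K/r_t$ arrives that fully covers all elements outside $T_t\cup\dots\cup T_K$. Its cost effectiveness is at most $r_t$.

The number of subsets other than workers does not depend on $W$. We choose $W$ so that $W\ge(1-1/d)m$.

After $B_t$ arrives, everything can be covered by taking $B_t$, the workers on $T_t$, and the subsets of the blocks $T_{t+1},\dots,T_K$. At that time, therefore,

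$$\mathrm{OPT}\le o_t\triangleq\omega+\frac K{r_t}+\sum_{h>t}\beta_h. \tag{3}$$

Fix a randomized algorithm. Let $C_0$ be the cost of the subsets that it holds just before $B_1$ arrives, and let $\mathrm{ALG}_t$ be its total cost after it processes $B_t$. Expectations are over the targets and the algorithm's random choices.

**Lemma 3** *Suppose that*

*(a) $\mathbb E[C_0]\le K\Gamma_t/d$ for every $t\ge2$, and*

*(b) $q_t\,\mathbb E[\mathrm{ALG}_t]\le1/d$ for every $t\ge1$.*

*Then, for some choice of targets, the expected number of reassignments is at least $(1-4/d)Km$.*

**Proof** Let $E_t$ be the event that the algorithm holds the subset of block $T_t$ just before $B_1$ arrives. The event $E_1$ is impossible. Up to that moment the execution is independent of the targets. For $t\ge2$, therefore, $\Pr[E_t]$ equals the expected cost of the held block subsets of $U_t$, divided by $\Gamma_t$. By (a),

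$$\sum_t\Pr[E_t]\le K/d .$$

Let $w_t$ be the number of workers assigned to elements of $T_t$ after $B_t$ is processed. None of $B_1,\dots,B_t$ covers an element of $T_t$. If $E_t$ fails, the only other coverage of $T_t$ comes from different blocks of $U_t$. Each of these costs $\beta_t$ and saves at most $\beta_t$ of the penalty of $T_t$. In that case $\mathrm{ALG}_t\ge(1-w_t/W)/q_t$. So in every case

$$w_t/W\ge1-q_t\mathrm{ALG}_t-\mathbf 1[E_t].$$

Summing over $t$ and using (b), we get $\mathbb E[\sum_{t\ge1}w_t]\ge WK(1-2/d)$.

Let $w_0$ be the number of workers that were assigned, on arrival, to an element of some target. By independence, $\mathbb E[w_0]\le W/q_1\le W/d$.

The targets are disjoint. A worker needs a separate reassignment for every target that it visits, except for one that contains its initial element. Hence there are at least $\sum_{t\ge1}w_t-w_0$ reassignments. The expectation of this quantity is at least $WK(1-3/d)\ge(1-4/d)Km$. The lemma follows by averaging over the targets. $\square$

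For $K=k+1$ and $d=8K$, Lemma 3 gives $(k+\frac12)m$ reassignments. An algorithm with average budget $k$ therefore cannot satisfy both (a) and (b) for these values.

### 6.2 Known $\rho$ Without Dismissals

An algorithm that cannot dismiss must be frugal from the start, so flat blocks are enough to hide the targets.

**Lemma 4** *Let $K\ge1$, $d\ge8$ and $\lambda\ge2$ be integers, and let*

$$1\le R\le\min\left\{\frac{\sqrt{\lambda\rho}}{2d},\ \frac{\rho}{4Kd^2\lambda^{K-1}}\right\}.$$

*An $R$-competitive algorithm without dismissals makes at least $(1-4/d)Km$ reassignments in expectation on some input, even if it knows $\rho$.*

**Proof** Use the flat type with

$$q_t=d\lambda^{t-1},\qquad\beta_t=\frac{dR}{\rho\,q_t},\qquad r_t=\rho,\qquad\omega=\frac1{q_1\rho}.$$

The workers have cost effectiveness exactly $\rho$, and no subset has more. Also, $\Gamma_t=dR/\rho$.

In place of $B_1$, the input could continue with a subset of cost $K/\rho$ that fully covers everything. The algorithm would still pay $C_0$. Thus $\mathbb E[C_0]\le RK/\rho=K\Gamma_t/d$, which is (a).

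Since $\lambda\ge2$, we have $o_t\le2K/\rho+2dR/(\rho\lambda q_t)$. By (3),

$$d\,q_t\,\mathbb E[\mathrm{ALG}_t]\le d\,q_tR\,o_t\le\frac{2Kd^2\lambda^{K-1}R}{\rho}+\frac{2d^2R^2}{\lambda\rho}\le\frac12+\frac12,$$

which is (b). Now apply Lemma 3. $\square$

**Theorem 5** *Let $k\ge0$ and $\rho\ge2^{2k+1}$. Every randomized algorithm with average budget $k$ and no dismissals has competitive ratio at least $\rho^{(k+1)/(2k+1)}/(256(k+1)^3)$, even if it knows $\rho$.*

**Proof** Let $R$ be the claimed bound. We may assume that $R\ge1$. Take $K=k+1$, $d=8K$ and $\lambda=\lfloor\rho^{1/(2k+1)}\rfloor\ge2$. Both $\sqrt{2\lambda\rho}$ and $\rho/\lambda^k$ are at least $\rho^{(k+1)/(2k+1)}$, and $4Kd^2=256K^3\ge2\sqrt2\,d$. So Lemma 4 applies, and an $R$-competitive algorithm would exceed the budget. $\square$

### 6.3 Known $\rho$ with Dismissals

An algorithm that may dismiss can hold much more before $B_1$ arrives. Cubic blocks are numerous enough to defeat it.

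**Theorem 6** *Let $k\ge0$. Every randomized algorithm with average budget $k$ has competitive ratio at least $\rho^{2^k/(2^{k+1}-1)}/(512(k+1)^3)$, even if it knows $\rho$ and uses dismissals.*

**Proof** Let $K=k+1$ and $d=8K$, and define $\mu$ and $\tau_t$ by (2). The claimed bound is $R=\mu/(8Kd^2)$. Suppose that the algorithm is $R$-competitive, so in particular $R\ge1$.

Use the cubic type, where $q_t$ is the power of two in $[d\tau_{t-1},2d\tau_{t-1})$. Let $r_t=\rho$ and $\omega=1/(q_1\rho)$. By (2),

$$q_t\le2d\tau_k=2d\rho/\mu\le\rho .$$

The block subsets have cost effectiveness $q_t/3$, so the maximum is again exactly $\rho$.

As $\mathrm{OPT}\le P=K$ at all times, $\mathbb E[C_0]\le RK$. For $t\ge2$ we have $\Gamma_t=3q_t^2\ge3d^2\tau_1^2=3d^2\mu\ge dR$. This gives (a).

For $t<K$, (2) yields $q_{t+1}^2\ge d^2\mu\tau_{t-1}\ge d\mu q_t/2$. Hence $\sum_{h>t}\beta_h\le6K/(d\mu q_t)$, and this also holds for $t=K$, where the sum is empty. It follows that

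$$q_to_t\le\frac{2Kq_t}\rho+\frac{6K}{d\mu}\le\frac{4Kd}\mu+\frac{6K}{d\mu}\le\frac{8Kd}{\mu}=\frac1{dR}.$$

By (3) this gives (b), and Lemma 3 contradicts the budget. $\square$

**Corollary 7** *Consider OMM with hard capacities and known $\rho\to\infty$. The number of reassignments per subset that is necessary and sufficient for a competitive ratio of $O(\sqrt\rho)$ is $\Theta(\log\rho)$ without dismissals, and $(1\pm o(1))\log\log\rho$ with dismissals.*

**Proof** For sufficiency, use Theorem 2 with $k=\lceil\log\rho\rceil$ and Theorem 3 with $k=\lceil\log\log\rho\rceil$.

For necessity, let the ratio be $A\sqrt\rho$ for a constant $A\ge1$. Without dismissals, apply Lemma 4 with $d=8$, $\lambda=\lceil256A^2\rceil$, and the largest $K$ such that $256AK\lambda^{K-1}\le\sqrt\rho$. Then $K=\Omega(\log\rho)$, and the budget must be at least $K/2$.

With dismissals, Theorem 6 implies that $\log\rho\le2^{k+2}\log(512A(k+1)^3)$. This forces $k\ge(1-o(1))\log\log\rho$. $\square$

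### 6.4 Unknown $\rho$

Finally, we let the cost effectiveness of $B_t$ grow with $t$. The algorithm must then be competitive in each stage with respect to the value of $\rho$ seen so far.

**Theorem 8** *Let $k\ge0$, and let $A$ and $\alpha$ be constants. Suppose that a randomized algorithm with average budget $k$, which may use dismissals but is not given $\rho$, is $A\rho^\alpha$-competitive on every input. Then $\alpha\ge\frac12+\frac1{6(k+1)}$.*

**Proof** Let $K=k+1$ and $d=8K$, and suppose that $\alpha<\frac12+\frac1{6K}$. Raising $\alpha$ if necessary, we may assume that $\alpha\ge\frac12$. For a large power of two $s$, use the cubic type with

$$q_t=s^{2K+t-1}\quad(1\le t\le K+1),\qquad r_t=q_{t+1}^2,\qquad\omega=1/q_{K+1}^2=s^{-6K}.$$

Here $q_{K+1}$ is only an auxiliary number. The workers have cost effectiveness $s^{4K}$, and the block subsets have at most $s^{3K}$. Both are below $r_1=s^{4K+2}$. So the input has $\rho\le r_1$ before $B_1$ arrives, and $\rho\le r_t$ after $B_t$ arrives.

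We have $\mathbb E[C_0]\le Ar_1^\alpha K$, whereas $\Gamma_t=3q_t^2\ge3r_1$ for $t\ge2$. Since $\alpha<1$, condition (a) holds for large $s$.

Next, $o_t\le(1+K+3K)/r_t\le5K/r_t$. By (3),

$$q_t\,\mathbb E[\mathrm{ALG}_t]\le5AK\,q_t\,r_t^{\alpha-1}=5AK\,\frac{q_{t+1}^{2\alpha-1}}{s}\le5AK\,s^{3K(2\alpha-1)-1}.$$

The last exponent is negative, so (b) also holds for large $s$. Lemma 3 contradicts the budget. $\square$

## 7 Conclusion

For known $\rho$ and any fixed number of reassignments per subset, we determined the competitive ratio of OMM with hard capacities up to a constant factor, both with and without dismissals. For unknown $\rho$ with dismissals we determined only the order of the excess over $\frac12$, and the exact exponent is open.

Two further questions remain. Our lower bounds use a different penalty in each class, and we do not know whether uniform penalties allow a better tradeoff under an average budget. One could also limit the number of steps at which dismissals occur, and ask how the exponent moves from that of Theorem 2 to that of Theorem 3.

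## References

1. Angelopoulos, S., Dürr, C., Jin, S.: Online maximum matching with recourse. arXiv:1801.03462 (2018)
2. Avitabile, T., Mathieu, C., Parkinson, L.H.: Online constrained optimization with recourse. *Inf. Process. Lett.* **113**(3), 81–86 (2013)
3. Bernstein, A., Holm, J., Rotenberg, E.: Online bipartite matching with amortized $O(\log^2n)$ replacements. *J. ACM* **66**(5) (2019)
4. Emek, Y., Rosén, A.: Semi-streaming set cover. arXiv:1404.6763 (2014)
5. Feldman, M., Liu, P., Norouzi-Fard, A., Svensson, O., Zenklusen, R.: Streaming submodular maximization under matroid constraints. arXiv:2107.07183 (2021)
6. Fraigniaud, P., Halldórsson, M.M., Patt-Shamir, B., Rawitz, D., Rosén, A.: Shrinking maxima, decreasing costs: new online packing and covering problems. *Algorithmica* **74**(4), 1205–1223 (2016)
7. Grove, E.F., Kao, M.-Y., Krishnan, P., Vitter, J.S.: Online perfect matching and mobile computing. In: 4th Workshop on Algorithms and Data Structures (1995)
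8. Gupta, A., Krishnaswamy, R., Kumar, A., Panigrahi, D.: Online and dynamic algorithms for set cover. In: 49th Annual ACM Symposium on the Theory of Computing (2017)
9. Gupta, V., Krishnaswamy, R., Sandeep, S.: PERMUTATION strikes back: the power of recourse in online metric matching. arXiv:1911.12778 (2019)
10. Halldórsson, M.M., Rawitz, D.: Online multiset submodular cover. *Algorithmica* (2024)
11. Kazemi, E., Zadimoghaddam, M., Karbasi, A.: Scalable deletion-robust submodular maximization: data summarization with privacy and fairness constraints. In: 35th International Conference on Machine Learning (2018)
12. Llancamán, M., Soto, J.A.: Deterministic online matching under short augmenting paths and restricted vertex reassignments. arXiv:2609.19001 (2026)
13. Perchet, V., Rigollet, P., Chassang, S., Snowberg, E.: Batched bandit problems. *Ann. Stat.* **44**(2), 660–681 (2016)
14. Saurav, K.: The price of online resilience in resource acquisition. arXiv:2612.44189
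15. Shin, Y., Kim, K., Lee, S., An, H.-C.: Online graph matching problems with a worst-case reassignment budget. arXiv:2003.05175 (2020)
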